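# Randomly shifted aggregate homotopy method for nonconvex nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated aggregate homotopy method of Xiao, Xiong and Yu differentiates only part of the $q$ constraints of a nonconvex program in $n$ variables, but this part can be proportional to $q$. We replace their aggregate function by a smoothly truncated one with random shifts. Under their assumptions ($C^3$ data, a bounded feasible set with interior points, positive independence and the weak normal cone condition), and with any prescribed probability less than one, every iteration then needs the gradients and Hessians of at most $N$ constraints, for any chosen $N\ge n+1$. These constraints are selected from function values. Given bounds on the problem data, and for almost every starting point, the corrector converges Q-quadratically and the whole algorithm terminates at a feasible approximate KKT point. A smaller $N$ gives larger derivative bounds. Examples show that, among translation-equivariant smoothings of the maximum, $n+1$ is best possible and a loss of this kind is unavoidable.

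**Keywords:** nonconvex programming; aggregate function; homotopy method; random perturbation

**AMS Subject Classification:** 90C26; 90C30; 65H20

## 1. Introduction

This paper deals with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j=1,\dots,q\},\tag{1}$$

where $q$ may be far larger than $n$. We seek a Karush–Kuhn–Tucker (KKT) point, that is, an $x\in\Omega$ for which some $\xi\ge0$ satisfies

$$\nabla f(x)+\sum_j\xi_j\nabla g_j(x)=0,\qquad \xi_jg_j(x)=0\quad(j=1,\dots,q).\tag{2}$$

Let $g=\max_jg_j$. Yu, Feng and Zhang [17] replaced the constraints by the single aggregate function $\tau\ln\sum_j\exp(g_j(x)/\tau)$ (see [9]), which exceeds $g$ by at most $\tau\ln q$. They obtained a homotopy in $n+2$ unknowns whose path leads to a KKT point. Its Jacobian involves the derivatives of all the constraints.

Xiao, Xiong and Yu [16] therefore keep only the constraints with $g_j(x)\ge g(x)-\epsilon$. Their main result [16, Theorem 3.3] treats one corrector step, following a sufficiently short predictor step from an exact point of the path. The corrector reaches the tolerance $H_{\rm tol}$ if the truncation errors are small in terms of local condition numbers. It contracts quadratically until then if the errors in the map and its Jacobian are $O(H_{\rm tol}^2)$ and $O(H_{\rm tol})$.

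That theorem does not bound the number of constraints kept, and this number can be large. Take
$$g_j(x)=x_1\cos(2\pi j/q)+x_2\sin(2\pi j/q)-1,\qquad q\ge3.$$
On $\Omega$ we have $g(x)-g_j(x)\le\varphi_j^2$, where $\varphi_j$ is the angle between $x$ and $\nabla g_j$. So for $\epsilon\le1$ at least $q\sqrt\epsilon/\pi-1$ constraints are kept at every feasible point. Linear growth also appears in [16, Table 6], where the average counts are 25, 135 and 281 for $q=1000$, $5000$ and $10000$.

The flattened aggregate homotopy [18] and the spline smoothing homotopy [5] also discard constraints with low values, as do the sparse soft-max functions in [6,10]. But a rule that treats the constraints symmetrically cannot separate tied constraints, however many there are. Working sets of limited size occur in [14], where the user supplies a bound on the number of violated constraints, and in [4,8] for linear and convex quadratic programs. To our knowledge, no bound independent of $q$ is known for a smooth homotopy method for (1).

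We change the aggregate function and prove the following under the assumptions of [16], with probability at least $1-p$ and for almost every starting point (Theorem 3.4).

- Each iteration differentiates at most $N$ constraints, for any chosen $N\ge n+1$. If the smoothing parameter is proportional to the homotopy parameter, as in [16], we need $N\ge n+2$.
- The corrector converges Q-quadratically to a point of the path, with no truncation tolerances.
- The whole algorithm terminates, although its points are inexact. The steplength is given by a formula involving bounds on the data. For fixed $n$, $N$, $p$, accuracy and data bounds, the mean total number of gradient and Hessian evaluations is polylogarithmic in $q$.

For final homotopy parameter $t_{\rm tol}$ and fixed $p$ and data bounds, the choice $N=O(n\ln((\ln q)/t_{\rm tol}))$ keeps the error and Hessian bounds of the classical aggregate, up to constant factors. As in [16], all $q$ function values are computed at each iterate.

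Several ingredients are borrowed. Breaking ties by perturbation goes back to Charnes [3]. The exponential shifts and the memorylessness argument in Lemma 3.1 are adapted from the graph clustering of Miller, Peng, Vladu and Xu [11, Lemma 2.2]. Formula (3) is an optimized certainty equivalent in the sense of [2]. The proof that the path exists follows [17], the predictor–corrector scheme is the usual one [1], and counting steps by a condition-length integral follows Shub [15]. The new element is an aggregate that is both sparse and quantitatively smooth at all points of the domain at once.

Section 2 constructs the homotopy, Section 3 contains the algorithm and the main theorem, and Section 4 gives lower bounds. We write $G=(g_1,\dots,g_q)^{\rm T}$, $\mathbf 1=(1,\dots,1)^{\rm T}$, $r_+=\max\{r,0\}$, $\Omega^0=\{g<0\}$, $\partial\Omega=\{g=0\}$ and $J(x)=\{j\mid g_j(x)=g(x)\}$. Norms are Euclidean or induced unless stated otherwise.

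## 2. Shifted aggregate homotopy method

We use the four assumptions of [16, Theorem 3.3].

- $(C_1)$ $f$ and all $g_j$ belong to $C^3(\mathbb R^n)$.
- $(C_2)$ $\Omega^0$ is bounded and not empty.
- $(C_3)$ For $x\in\partial\Omega$, no convex combination of $\{\nabla g_j(x)\mid j\in J(x)\}$ vanishes.
- $(C_4)$ Some closed set $\hat\Omega\subset\Omega^0$ with nonempty interior contains no point $x+\sum_{j\in J(x)}\xi_j\nabla g_j(x)$ with $x\in\partial\Omega$ and $\xi\ge0$ (the weak normal cone condition).

By $(C_3)$, $g$ has a descent direction at each point of $\partial\Omega$. Hence $\Omega$ is the closure of $\Omega^0$ and is compact. Let $B$ be a closed ball of radius $L$ containing all points within distance 1 of $\Omega$. Let $A\ge1$ bound the derivatives of orders one to three of $f$ and of every $g_j$ on $B$.

**Proposition 2.1** *Under $(C_1)$–$(C_4)$ there is $\sigma\in(0,1]$ with the following property. If $x\in\Omega$, $x^0\in\hat\Omega$, $\mu\ge0$, and $\zeta$ is a convex combination of $\{\nabla g_j(x)\mid g_j(x)\ge-\sigma\}$, then*
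$$\|\zeta\|\ge\sigma,\qquad\|x+\mu\zeta-x^0\|\ge\sigma .$$
*In particular, $g<-\sigma$ on $\hat\Omega$.*

*Proof* Suppose there are counterexamples for a sequence $\sigma_i\to0$. Along a subsequence, the points and the convex coefficients converge. In the limit $x\in\partial\Omega$ and $\zeta$ is a convex combination of active gradients, so $\zeta\neq0$ by $(C_3)$. Thus it is the second inequality that fails for large $i$, and the $\mu_i$ are bounded. A further limit gives $x+\mu\zeta=x^0$, contrary to $(C_4)$. For the last assertion take $x=x^0$ and $\mu=0$. ■

Fix an integer $N\ge1$, numbers $a\in(0,1]$ and $p\in(0,1)$, and a vector of shifts $\omega\in\mathbb R^q$. Put
$$\rho=aN^{1/3},\qquad W=\ln\frac{16qN}{p},\qquad\psi(r)=\rho^{-3}\int_0^r(e^{s/3}-1)_+^3\,ds .$$
The function $\psi$ is convex and $C^3$, and it vanishes for $r\le0$. We define the *shifted aggregate function* by
$$\tilde g(x,\tau)=\tau\,\Phi\Big(\frac{G(x)}\tau\Big),\qquad \Phi(u)=\ln(8N)+\min_{m\in\mathbb R}\Big\{m+\sum_j\psi(u_j+\omega_j-m)\Big\}.\tag{3}$$
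With $z=u+\omega$, the minimizer $m$ is the unique solution of
$$\sum_j\lambda_j=1,\qquad\lambda_j=\psi'(z_j-m).\tag{4}$$
The *retained set* is $S=\{j\mid\lambda_j>0\}=\{j\mid z_j>m\}$. We write $S(x,\tau)$ when $u=G(x)/\tau$. It is found from function values, by ordering the largest $z_j$ and solving a cubic equation in $e^{-m/3}$.

**Proposition 2.2** *Suppose that*
$$0\le\omega_j\le\ln(2q/p)\qquad(j=1,\dots,q).\tag{5}$$
*Then $\Phi$ is convex and $C^3$, $\nabla\Phi=\lambda$, and $\Phi(u+s\mathbf 1)=\Phi(u)+s$. Moreover:*

(i) *$\max u\le\Phi(u)\le\max u+W$ and $m\ge\max u-\ln(8N)$, and $u_j>\max u-W$ for $j\in S$.*

(ii) *The forms $D^2\Phi(u)$ and $D^3\Phi(u)$ involve only the coordinates in $S$. Their norms with respect to $\|\cdot\|_\infty$ are at most $1+\kappa$ and $8(1+\kappa)^2$, where $\kappa=(|S|/N)^{1/3}/a$.*

*Proof* Let $b_j=\psi''(z_j-m)$ and $b_j'=\psi'''(z_j-m)$. Differentiation gives
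$$b_j=\lambda_j+\frac{\lambda_j^{2/3}}\rho,\qquad b'_j=\lambda_j+\frac{5\lambda_j^{2/3}}{3\rho}+\frac{2\lambda_j^{1/3}}{3\rho^2}.$$
As $\sum b_j>0$, the implicit function theorem shows that $m$ is a $C^2$ function of $u$, with $Dm[h]=\bar h:=\sum b_jh_j/\sum b_j$. By (4), $\nabla\Phi=\lambda$, so $\Phi$ is $C^3$. Using $\sum b_j(h_j-\bar h)=0$, we get
$$D^2\Phi[h^1,h^2]=\sum_jb_j\prod_{i=1}^2(h^i_j-\bar h^i),\qquad D^3\Phi[h^1,h^2,h^3]=\sum_jb'_j\prod_{i=1}^3(h^i_j-\bar h^i).$$
In particular $0\le D^2\Phi[h,h]\le\sum b_jh_j^2$. Hölder's inequality gives $\sum\lambda_j^{2/3}\le|S|^{1/3}$ and $\sum\lambda_j^{1/3}\le|S|^{2/3}$. Hence $\sum b_j\le1+\kappa$ and $\sum b_j'\le(1+\kappa)^2$. This proves convexity and (ii). The translation identity is immediate from (3).

Since $\lambda_j\le1$, we have $z_j-m\le3\ln(1+\rho)\le\ln(8N)$. This gives the bound on $m$, and then $\Phi(u)\ge\ln(8N)+m\ge\max u$. Using $\max z$ as a trial value of $m$ in (3) gives the upper bound on $\Phi$. Finally, $j\in S$ implies $u_j>m-\omega_j\ge\max u-W$. ■

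With $\bar\zeta=\sum_{j\in S}b_j\nabla g_j/\sum_{j\in S}b_j$, it follows that
$$\begin{aligned}
\nabla_x\tilde g&=\sum_{j\in S}\lambda_j\nabla g_j,&
\nabla_x^2\tilde g&=\sum_{j\in S}\Big(\lambda_j\nabla^2g_j+\frac{b_j}\tau(\nabla g_j-\bar\zeta)(\nabla g_j-\bar\zeta)^{\rm T}\Big),\\
\tilde g'_\tau&=\frac1\tau\Big(\tilde g-\sum_{j\in S}\lambda_jg_j\Big),&
\nabla^2_{x\tau}\tilde g&=-\frac1{\tau^2}\sum_{j\in S}b_jg_j(\nabla g_j-\bar\zeta).
\end{aligned}\tag{6}$$
Part (i) also gives
$$g\le\tilde g\le g+\tau W,\qquad g_j>\tilde g-2\tau W\quad(j\in S).\tag{7}$$

Fix $t_{\rm tol}\in(0,1/2]$, and put $\theta=\sigma/(4W)$ and $\tau_0=\theta t_{\rm tol}/2$. We allow two smoothing schedules:
$$\text{(a)}\quad\tau(t)=\theta t,\qquad\qquad\text{(b)}\quad\tau(t)=\tau_0\big(1-(1-2t/t_{\rm tol})_+^4\big).$$
Schedule (a) is that of [16,17]. Schedule (b) is constant for $t\ge t_{\rm tol}/2$. For $(x^0,c)\in P=\hat\Omega\times[1,2]$ and $v=(x,y,t)$ with $t>0$, define the $C^2$ map
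$$H(v)=\begin{pmatrix}(1-t)\big(\nabla f(x)+y\nabla_x\tilde g(x,\tau(t))\big)+t(x-x^0)\\ y\,\tilde g(x,\tau(t))+tc\end{pmatrix}.\tag{8}$$
Let $v^0=(x^0,y^0,1)$ with $y^0=-c/\tilde g(x^0,\tau(1))$. Under (5), $y^0>0$ by (7) and Proposition 2.1. Put $Y=4AL/\sigma^2$.

**Theorem 2.3** *Suppose that $(C_1)$–$(C_4)$ and (5) hold. For almost all $(x^0,c)\in P$, zero is a regular value of $H$, and $H^{-1}(0)$ contains a $C^2$ curve $\Gamma\subset\Omega^0\times(0,Y]\times(0,1]$ that starts at $v^0$ and along which $t\to0$. Every limit point of $(x,y\lambda)$ as $t\to0$ is a KKT pair of (1). The forward unit tangent $\dot v$ of $\Gamma$ satisfies $\det\binom{DH}{\dot v^{\rm T}}>0$.*

*Proof* We can write
$$H(v)=t\big(Q(v)-(x^0,-c)\big),\tag{9}$$
where $Q$ is $C^2$ and does not depend on $(x^0,c)$. By Sard's theorem, the critical values of a $C^2$ map from an open subset of $\mathbb R^{n+2}$ to $\mathbb R^{n+1}$ have measure zero. This gives regularity.

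Let $H(v)=0$ with $y>0$ and $t\le1$. Then $g\le\tilde g<0$. If $\tilde g\le-\sigma/2$, then $y\le4/\sigma\le Y$. Otherwise (7) gives $g_j>-\sigma$ on $S$, so Proposition 2.1 applies to $\zeta=\nabla_x\tilde g$. The first block of $H=0$ reads
$$t\Big(x+\frac{(1-t)y}t\,\zeta-x^0\Big)=-(1-t)\nabla f(x),$$
so $t\sigma\le(1-t)A$. Consequently $y\sigma\le y\|\zeta\|\le A+2Lt/(1-t)\le A+2LA/\sigma$, and again $y\le Y$.

Since $y\tilde g=-tc\ne0$ on $H^{-1}(0)$, the component through $v^0$ has $y>0$. The only zero with $t=1$ is $v^0$, and $\det D_{(x,y)}H(v^0)=\tilde g(x^0,\tau(1))<0$. The component thus crosses $t=1$ exactly once, transversally, and is not a loop. Let $\Gamma$ be its half in $t\le1$. It eventually leaves every compact subset of $\{t>0\}$. As $x$ and $y$ are bounded on $\Gamma$, we get $t\to0$.

For every vector $d$,
$$\det\binom{DH}{d^{\rm T}}=(d^{\rm T}\dot v)\det\binom{DH}{\dot v^{\rm T}}\quad\text{on }\Gamma.\tag{10}$$
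Taking for $d$ the last coordinate vector shows that the determinant on the right is positive at $v^0$. It never vanishes, so it stays positive.

Finally, let $v$ be any point with $y>0$, $\tilde g<0$ and $t\le1/2$, and let $\xi=y\lambda$. Then (7) and (8) give
$$\Big\|\nabla f+\sum_j\xi_j\nabla g_j\Big\|\le2\|H(v)\|+4Lt,\qquad\sum_j\xi_j|g_j|\le\|H(v)\|+2t+2yW\tau(t).\tag{11}$$
Letting $t\to0$ along $\Gamma$ yields (2). ■

## 3. Shifted aggregate homotopy algorithm

Let $\nu=n+1$ for schedule (a) and $\nu=n$ for schedule (b). Let $\tau_1=\tau(2)$, so that $\tau_1=\tau_0$ for schedule (b). For an integer $N>\nu$, put
$$M=\Big(1+\frac{8AL}{\tau_0}\Big)^n\Big(1+W\ln\frac{\tau_1}{\tau_0}\Big),\qquad a=\frac1{14}\Big(\frac p{2\cdot14^\nu M}\Big)^{1/(N-\nu)},\tag{12}$$
$$V=B\times[-1,Y+1]\times[t_{\rm tol}/2,\,2],\qquad\gamma=\frac{C_0Y(A+W)^3}{a^2\tau_0^2\,t_{\rm tol}}.\tag{13}$$
Here $C_0\ge1$ is the absolute constant of Proposition 3.3. Let $s(v)$ be the smallest of the $n+1$ singular values of $DH(v)$.

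**Algorithm 1** (Shifted aggregate homotopy algorithm)

*Data.* $(x^0,c)\in P$ and the bounds $A$, $L$, $\sigma$.

*Parameters.* A schedule, $N>\nu$, $p\in(0,1)$, $t_{\rm tol}\in(0,1/2]$ and $H_{\rm tol}\in(0,t_{\rm tol}/4]$.

*Step 0.* Draw $\omega_1,\dots,\omega_q$ independently from the exponential distribution with mean 1. Set $k=0$.

*Step 1.* If $t_k\le t_{\rm tol}$, return $x^k$ and $\xi=y^k\lambda$, with $\lambda$ evaluated at $v^k=(x^k,y^k,t_k)$.

(Predictor step)

*Step 2.* Find the unit vector $d^k$ with $DH(v^k)d^k=0$ and $\det\binom{DH(v^k)}{d^{k\rm T}}>0$. Set $r_k=s(v^k)/\gamma$ and $v^{k,0}=v^k+r_kd^k/10$.

(Corrector step)

*Step 3.* Using (6), iterate
$$v^{k,i+1}=v^{k,i}-DR_k(v^{k,i})^{-1}R_k(v^{k,i}),\qquad R_k(v)=\binom{H(v)}{d^{k\rm T}(v-v^{k,0})}.$$

*Step 4.* At the first $i\ge1$ with $\|H(v^{k,i})\|\le H_{\rm tol}$, set $v^{k+1}=v^{k,i}$, increase $k$ by one and go to Step 1.

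The iterates depend on $\omega$, so $|S|$ has to be bounded at all points simultaneously. We begin with a single point. For $N<q$ and $z\in\mathbb R^q$ with ordered coordinates $z_{(1)}\ge\dots\ge z_{(q)}$, put
$$\Delta(z)=\sum_{i=1}^N\big(z_{(i)}-z_{(N+1)}\big).$$

**Lemma 3.1** *For every fixed $u\in\mathbb R^q$ and $\eta>0$, ${\rm Prob}\{\Delta(u+\omega)\le\eta\}\le\eta^N/N!$.*

*Proof* Let $z=u+\omega$. For a set $I$ of $N$ indices, let $b_I=\max_{j\notin I}z_j$, and let $E_I$ be the event that $z_i>b_I$ for all $i\in I$. Up to a null set, these events partition the probability space.

Condition on $(\omega_j)_{j\notin I}$ and on $E_I$. By memorylessness, the variables $z_i-\max\{u_i,b_I\}$, $i\in I$, are independent exponentials with mean 1. Their sum is at most $\Delta(z)$, and their joint density is at most 1. So the conditional probability of $\Delta(z)\le\eta$ is at most the volume $\eta^N/N!$ of the corresponding simplex. Averaging proves the lemma. ■

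Call $\omega$ *admissible* if (5) holds and $|S(x,\tau)|\le N$ for all $(x,\tau)\in B\times[\tau_0,\tau_1]$.

**Proposition 3.2** *With $a$ given by (12), $\omega$ is admissible with probability at least $1-p$.*

*Proof* Condition (5) fails with probability at most $p/2$. If $N\ge q$, nothing more is needed. Otherwise define the nonrandom vectors $\hat u(x,\tau)$ by
$$\hat u_j(x,\tau)=\max\Big\{\frac{g_j(x)-g(x)}\tau,\,-W\Big\}.$$
On $B\times[\tau_0,\tau_1]$, each $\hat u_j$ has Lipschitz constant $2A/\tau_0$ in $x$ and $W$ in $\ln\tau$. Take a net of radius $a\tau_0/(4A)$ in $B$ and a net of radius $a/(2W)$ in $[\ln\tau_0,\ln\tau_1]$. Their product gives a set $U\subset\mathbb R^q$ such that every $\hat u(x,\tau)$ is within $a$ of $U$ in $\|\cdot\|_\infty$. By the usual volume bound for nets,
$$|U|\le\Big(1+\frac{8AL}{a\tau_0}\Big)^n\Big(1+\frac Wa\ln\frac{\tau_1}{\tau_0}\Big)\le Ma^{-\nu}.$$

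Suppose that (5) holds and $|S(x,\tau)|>N$. Replacing $G(x)/\tau$ by $u=(G(x)-g(x)\mathbf 1)/\tau$ does not change $S$. If $u_j\le-W$, then $u_j+\omega_j\le-W+\omega_j\le-\ln(8N)\le m$. So replacing $u$ by $\hat u(x,\tau)$ changes neither $m$ nor $S$.

For $z=\hat u(x,\tau)+\omega$ we therefore have $z_{(N+1)}>m$. Since $\psi'(r)\ge r_+^3/(27Na^3)$, equation (4) gives
$$\sum_{i=1}^N(z_{(i)}-z_{(N+1)})^3\le27Na^3.$$
By Hölder's inequality, $\Delta(z)\le3Na$. The function $\Delta$ has Lipschitz constant $2N$ in $\|\cdot\|_\infty$, so $\Delta(u'+\omega)\le5Na$ for some $u'\in U$. By Lemma 3.1, $N!\ge(N/e)^N$ and $5e<14$, this event has probability at most
$$Ma^{-\nu}(14a)^N=14^\nu M(14a)^{N-\nu}=p/2.\qquad■$$

**Proposition 3.3** *There is an absolute constant $C_0$ such that, for admissible $\omega$ and all $(x^0,c)\in P$,*
$$\|DH(v)\|\le\gamma\,t_{\rm tol},\qquad\|D^2H(v)\|\le\gamma\qquad(v\in V).$$

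*Proof* Below, $C$ denotes absolute constants, and derivatives of $u_j$ and $\tilde g$ are taken in $(x,\tau)$. Fix $\bar x\in B$ and put $u_j(x,\tau)=(g_j(x)-g(\bar x))/\tau$, so that $\tilde g=g(\bar x)+\tau\Phi(u)$.

Consider $(\bar x,\tau)$ with $\tau_0\le\tau\le\tau_1\le1$. There $0\le\Phi(u)\le W$, and $|u_j|\le W$ for $j\in S$. Hence $\|D^iu_j\|\le C(A+W)\tau^{-i}$ for $j\in S$ and $i=1,2,3$. Since $|S|\le N$, Proposition 2.2 bounds $D^i\Phi$ by $32a^{1-i}$. The chain and product rules give
$$\|D^i\tilde g\|\le C(A+W)^i(a\tau)^{1-i},\qquad i=1,2,3.$$
Also $|\tilde g|\le2AL+1$, because $g$ vanishes somewhere in $B$. On $V$ we have $\tau(t)\in[\tau_0,\tau_1]$, $|\tau'|\le1$, $\tau''=0$, $|y|\le Y+1$ and $\|x-x^0\|\le2L$. Differentiating (8) now bounds both norms by $C_0Y(A+W)^3(a\tau_0)^{-2}=\gamma t_{\rm tol}$. ■

**Theorem 3.4** *Suppose that $(C_1)$–$(C_4)$ hold. Let $N\ge n+2$ for schedule (a), or $N\ge n+1$ for schedule (b). Then $\omega$ is admissible with probability at least $1-p$. For every admissible $\omega$, statements (i)–(iii) hold for almost all $(x^0,c)\in P$, and (iv) holds.*

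(i) *Algorithm 1 is well defined. Each evaluation of $H$ and $DH$ uses the gradients and Hessians of at most $N$ constraints, selected from the function values at that point.*

(ii) *At each step, $R_k$ has exactly one zero $v^{k,*}$ within distance $r_k/2$ of $v^k$. It lies on $\Gamma$, and $DR_k(v^{k,*})$ is nonsingular. The Newton sequence, continued indefinitely, satisfies*
$$\|v^{k,0}-v^{k,*}\|\le\frac{r_k}{10},\qquad\|v^{k,i+1}-v^{k,*}\|\le\frac{\|v^{k,i}-v^{k,*}\|^2}{r_k}\quad(i\ge0).$$
*The test in Step 4 is met after at most $i_{\max}=\lceil\log_2\log_{10}(\gamma/H_{\rm tol})\rceil$ iterations.*

(iii) *The algorithm stops after a finite number $K$ of predictor steps, and every $x^k$ lies in $\Omega^0$. The output satisfies $\xi\ge0$ and*
$$\Big\|\nabla f(x^K)+\sum_j\xi_j\nabla g_j(x^K)\Big\|\le5L\,t_{\rm tol},\qquad\sum_j\xi_j|g_j(x^K)|\le(Y+3)\,t_{\rm tol}.$$

(iv) *If $(x^0,c)$ is uniformly distributed in $P$, then*
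$$\mathbb E K\le\frac{13\,(2\gamma)^{n+1}\,{\rm vol}\,V}{t_{\rm tol}\,{\rm vol}\,\hat\Omega}.$$

*Proof* The probability bound is Proposition 3.2. Take $(x^0,c)$ as in Theorem 2.3, and parametrize $\Gamma$ by arc length as $v(\ell)$. We prove by induction that, for an increasing sequence $\ell_k$,
$$v^k\in V,\qquad r_k>0,\qquad\|v^k-v(\ell_k)\|\le r_k/100.\tag{14}$$
This holds for $k=0$ with $\ell_0=0$.

Assume (14) and $t_k>t_{\rm tol}$. Write $r=r_k$, $s=s(v^k)$ and $d=d^k$. Proposition 3.3 gives $r\le t_{\rm tol}$, so the closed ball $V_k$ with centre $v^k$ and radius $r/2$ lies in $V$.

Multiply the last component of $R_k$ by $s$ and call the result $\bar R$. This does not change the Newton iterates. The smallest singular value of $D\bar R(v^k)$ is $s$, and $\|D\bar R(v)-D\bar R(v^k)\|\le s/2$ on $V_k$. Hence
$$\|D\bar R(v)^{-1}\|\le\frac2s,\qquad\|\bar R(v)-\bar R(v')\|\ge\frac s2\|v-v'\|\qquad(v,v'\in V_k).\tag{15}$$

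(i), (ii) For $\ell\in[\ell_k,\ell_k+r/5]$, the curve stays within $r/4$ of $v^k$. It is defined on this whole interval, because $t\to0$ at its end. There,
$$s\|\dot v-(d^{\rm T}\dot v)d\|\le\|DH(v^k)\dot v\|=\|(DH(v^k)-DH(v(\ell)))\dot v\|\le s/4,$$
so $|d^{\rm T}\dot v|\ge\sqrt{15}/4>0.96$. By Step 2 and (15), $\det DR_k>0$ on $V_k$. Then (10) shows that $d^{\rm T}\dot v>0$.

The function $d^{\rm T}(v(\ell)-v^k)$ thus starts in $[-r/100,r/100]$ and has slope in $[0.96,1]$. It takes the value $r/10$ at some $\ell_{k+1}$ with
$$0.09r\le\ell_{k+1}-\ell_k\le0.115r.\tag{16}$$
The point $v^{k,*}=v(\ell_{k+1})$ is a zero of $R_k$. By (15) it is nonsingular and is the only zero in $V_k$.

Let $\varepsilon_i=\|v^{k,i}-v^{k,*}\|$. Since $\|v^{k,*}-v^k\|\le r/8$ and $v^{k,*}-v^{k,0}$ is orthogonal to $d$,
$$\varepsilon_0\le r\sqrt{1/64-1/100}=0.075r.$$
If $\varepsilon_i\le0.075r$, then $v^{k,i}$ is within $r/5$ of $v^k$, and Taylor's formula with (15) gives
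$$\varepsilon_{i+1}\le\frac2s\cdot\frac\gamma2\,\varepsilon_i^2=\frac{\varepsilon_i^2}r .$$
So $\varepsilon_i\le r(0.075)^{2^i}$ for all $i$. It follows that $\|H(v^{k,i})\|\le\gamma\,10^{-2^i}$, which gives the bound $i_{\max}$.

At least one Newton step is taken, so $\|v^{k+1}-v^{k,*}\|<0.006r$. The function $s(\cdot)$ has Lipschitz constant $\gamma$ on $V$, so $r_{k+1}\ge0.8r$. This proves (14) for $k+1$, and hence (ii). All iterates lie in $V$, so (i) follows from admissibility and (6).

(iii) For $\ell\in[\ell_k,\ell_{k+1}]$ we have $s(v(\ell))\le9s/8$. By (16), the integral of $\gamma/s(v(\ell))$ over this interval is at least $0.08$. These arcs lie in $V$ and do not overlap, so
$$K\le12.5\,\gamma\int_{H^{-1}(0)\cap V}\frac{d\ell}{s(v)}.\tag{17}$$
The integral is finite, because $V$ is compact and zero is a regular value.

To prove feasibility, let $\varepsilon=\|v^{k+1}-v^{k,*}\|$. The last component of $\bar R$ vanishes at both points, so (15) gives $s\varepsilon/2\le H_{\rm tol}$. Also $\gamma\varepsilon\le s/100$. On the segment joining the two points, linear interpolation therefore gives
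$$\|H\|\le H_{\rm tol}+\gamma\varepsilon^2/8<2H_{\rm tol}\le t_{\rm tol}/2\le tc.$$
Thus $y\tilde g<0$ on the whole segment. As $y>0$ at $v^{k,*}$, we get $y>0$ and $g\le\tilde g<0$ at $v^{k+1}$. The residual bounds follow from (11), since $t_K\le t_{\rm tol}$, $y^K\le Y+1$ and $W\tau(t_K)\le t_{\rm tol}/4$.

(iv) Let $Q$ be as in (9), and let $JQ$ be the product of the singular values of $DQ$. The coarea formula [7, Theorem 3.2.12] states that, for Borel $\varphi\ge0$,
$$\int_{\mathbb R^{n+1}}\int_{Q^{-1}(w)\cap V}\varphi\,d\ell\,dw=\int_V\varphi\,JQ\,dv.$$
Let $\varphi=1/(t\,s_{\min}(DQ))$ where $Q(v)\in\hat\Omega\times[-2,-1]$ and $DQ$ has full rank, and let $\varphi=0$ elsewhere.

A point with $\varphi>0$ is a zero of $H$ for the parameters $(x^0,-c)=Q(v)$, and there $DH=t\,DQ$. Hence $\varphi=1/s(v)$, and $\|DQ\|\le2\gamma$ by Proposition 3.3. The smallest singular value cancels in the product $\varphi\,JQ$, so $\varphi\,JQ\le2(2\gamma)^n/t_{\rm tol}$. Integrating (17) over $P$ and dividing by ${\rm vol}\,P={\rm vol}\,\hat\Omega$ proves (iv). ■

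**Remark 1** The algorithm computes at most $N(1+K(i_{\max}+1))$ constraint gradients and as many Hessians. Fix $n,N,p,A,L,\sigma$ and ${\rm vol}\,\hat\Omega$, and take $H_{\rm tol}=t_{\rm tol}/4$. By (12), (13) and (iv), for admissible $\omega$ the mean of this total is bounded by a polynomial in $\ln q$ and $1/t_{\rm tol}$. Its degree depends on $n$.

**Remark 2** If $N\ge4\nu+\ln(2M/p)$, then $a\ge1/(14e)>1/40$. For fixed $A,L,\sigma,p$, this needs only $N=O(n\ln((\ln q)/t_{\rm tol}))$. If also $N\le q$ and $\omega$ is admissible, then on $B\times[\tau_0,\tau_1]$
$$0\le\tilde g-g\le\tau\ln(16q^2/p),\qquad\|\nabla_x^2\tilde g\|\le A+41A^2/\tau.$$
The corresponding bounds for the classical aggregate, which uses all $q$ constraints, are $\tau\ln q$ and $A+A^2/\tau$. For lower bounds on error against smoothness without a sparsity requirement, see [6,13].

## 4. Worst-case examples

Call a $C^1$ function $F:\mathbb R^q\to\mathbb R$ a *$\delta$-aggregate* if
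$$F(u+s\mathbf 1)=F(u)+s,\qquad|F(u)-\max u|\le\delta$$
for all $u$ and $s$. It is *$\Lambda$-smooth* if $\|\nabla F(u)-\nabla F(u')\|_1\le\Lambda\|u-u'\|_\infty$ for all $u,u'$. It *retains* constraint $j$ at $x$ if $\partial_jF(G(x))\ne0$. This class contains the classical aggregate, the smoothings behind sparsemax and entmax [10,12], and $\tau\Phi(\cdot/\tau)$ under (5). In both examples below, $F$ may be chosen with full knowledge of the problem.

A $\delta$-aggregate is coercive on the hyperplane $\sum u_j=0$, so it has a minimizer $u^*$ there. The gradient at $u^*$ is parallel to $\mathbf 1$, and its coordinates sum to one. Therefore
$$\nabla F(u^*)=\mathbf 1/q,\qquad\max u^*\le F(0)+\delta\le2\delta.\tag{18}$$

**Example 4.1** Let $q=n+1$ and $g_j(x)=w_j^{\rm T}x-1$, where the $w_j$ are the vertices of a regular simplex centred at the origin. These constraints satisfy $(C_1)$–$(C_4)$. The map $x\mapsto G(x)+\mathbf 1$ is onto the hyperplane $\sum u_j=0$, so $G(x)=u^*-\mathbf 1$ for some $x$. By (18), *every $\delta$-aggregate with $\delta<1/2$ retains $n+1$ constraints at some feasible point.*

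The second example shows that a small retained set forces large second derivatives.

**Proposition 4.2** *There is an absolute constant $c_0>0$ with the following property. Let $\delta,\Lambda>0$ satisfy*
$$\big(e(4\delta\Lambda+1)\big)^q\le\Big(\frac{c_0}{q\delta}\Big)^{n/3}.\tag{19}$$
*Then there is a problem with $q$ constraints satisfying $(C_1)$–$(C_4)$, with $\Omega$ the unit ball, $L=2$ and $A=5$, on which every $\Lambda$-smooth $\delta$-aggregate retains at least $q/2$ constraints at some feasible point.*

*Proof* Take a smooth radial function $\chi\ge0$ supported in the unit ball, with $\chi(0)=1$ and with its first three derivatives bounded by an absolute constant $C_1$. Put $c_0=1/(128C_1)$ and $\varrho=(2C_1q\delta)^{1/3}$. The right side of (19) equals $(4\varrho)^{-n}$, so $\varrho\le1/4$.

Let $\mathcal A$ be the set of nonnegative integer vectors $\alpha\in\mathbb Z^q$ with $\sum\alpha_j\le4q\delta\Lambda$. Then
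$$|\mathcal A|=\binom{\lfloor4q\delta\Lambda\rfloor+q}q\le\big(e(4\delta\Lambda+1)\big)^q\le(4\varrho)^{-n}.$$
A maximal $2\varrho$-separated subset of $\{\|x\|\le1/2\}$ has at least $(4\varrho)^{-n}$ points. Choose distinct points $x_\alpha$, $\alpha\in\mathcal A$, from it, and set $f(x)=x_1$ and
$$g_j(x)=\|x\|^2-1-\sum_{\alpha\in\mathcal A}\frac{\alpha_j}{2\Lambda}\,\chi\Big(\frac{x-x_\alpha}\varrho\Big).$$
The bumps do not overlap and lie in $\{\|x\|\le3/4\}$. Their coefficients are at most $2q\delta=\varrho^3/C_1$, so the first three derivatives of the sum are bounded by 1. Hence $\Omega$ is the unit ball and $A=5$ is a valid bound. On $\partial\Omega$ we have $\nabla g_j(x)=2x$, so $(C_1)$–$(C_4)$ hold.

Given $F$, put $\alpha_j=\lfloor2\Lambda(2\delta-u_j^*)\rfloor$. By (18), $\alpha\in\mathcal A$. Up to a multiple of $\mathbf 1$, the vector $G(x_\alpha)$ is within $1/(2\Lambda)$ of $u^*$ in $\|\cdot\|_\infty$. Thus $\|\nabla F(G(x_\alpha))-\mathbf 1/q\|_1\le1/2$, and at most $q/2$ coordinates of this gradient vanish. ■

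Fix $n$, $p$ and $N>n$, take $q=2N+1$, and let $\delta\to0$. By Proposition 4.2, retaining at most $N$ constraints throughout the feasible set on all such problems forces $\delta\Lambda$ to grow at least like $\delta^{-n/(6N+3)}$.

On the other hand, apply (12) with $\tau_0=\tau_1=\tau$. For admissible $\omega$, Proposition 2.2 shows that $\tau\Phi(\cdot/\tau)$ has $\delta=\tau W$ and $\Lambda\le3/(a\tau)$. Hence $\delta\Lambda=O(\delta^{-n/(N-n)})$. For $N\ge2n$, the best exponent is therefore $n/N$ up to absolute constant factors.

Similarly, suppose that $\delta\Lambda=O(\ln q)$ is required, as for the classical aggregate. For fixed $n$ and small $\delta$, (19) holds with $q=\lfloor n\ln(1/\delta)/(4\ln\ln\ln(1/\delta))\rfloor$. So in this class the logarithmic dependence on the accuracy in Remark 2 is necessary, up to a triple-logarithmic factor.

## 5. Concluding remarks

Under the assumptions of [16], random shifts reduce the number of constraints differentiated per iteration from a possible fraction of $q$ to any prescribed $N\ge n+1$, with probability at least $1-p$. Because the truncation is built into a $C^3$ function, the corrector is an exact Newton method, and the analysis covers the whole run.

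These results concern the homotopy (8), and not the unmodified algorithm of [16]. The steplength rule is conservative, and the bound on the mean number of steps is exponential in $n$. For $N$ near $n+1$, the parameter $a$ is very small and the derivative bounds are large; the choice in Remark 2 avoids this. The lower bounds concern the worst feasible point, which a particular path need not visit. No numerical experiments are reported, so the effect on running time remains to be tested.
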